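# Outside Serial Dictatorship, Polylogarithmic Regret in Decentralized Matching Markets under Efficient Corruption Is Equivalent to Succinct Key Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies bandit learning of the player-optimal stable matching when an adaptive adversary corrupts rewards with an unknown budget $C$. Recent algorithms aim at regret $\mathrm{polylog}(T)(1+C)$ over $T$ rounds. We consider a fixed market, polynomial-time players who share no secret, and a polynomial-size adversary who sees all past matchings. Unless all arms rank the players identically, we prove that this regret is attainable if and only if there is a cryptographic key-agreement protocol that exchanges $\mathrm{polylog}(T)$ bits and resists eavesdroppers of size $\mathrm{poly}(T)$. In the same markets, the best exponent $\gamma$ in a bound $T^\gamma(1+C)$ is $0$ if ordinary key agreement exists and $1/3$ if it does not. When the arms do share one ranking, polylogarithmic regret needs no assumption. The main step is a lower bound by reduction, which builds key agreement from any efficient algorithm that has uncorrupted regret $R$ and withstands a budget of order $R^2\log\log T$.

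## 1 Introduction

In a matching market with bandit feedback, $N$ players learn their preferences over $K$ arms while competing for them (Liu et al., 2020). Without corruption, they can reach their most preferred stable matching with logarithmic regret and no coordinator (Kong & Li, 2023).

Wu et al. (2026) added an adversary who alters each player's rewards by a total amount $C$. For unknown $C$ they state the regret bound
$$O\big(K\log^{1.5}T\,(\log T+C)/\Delta^2+K\log^2T\,(\log T+C)/\Delta\big),$$
where $\Delta$ is the preference gap. In a fixed market this has the form $\mathrm{polylog}(T)(1+C)$, and their lower bound is of order $\log T+C$. Their algorithm has a leader draw random exploration decisions and announce them through arm pulls. They name cheaper communication as a direction for future work.

We show that the difficulty lies in what this communication reveals. A player cannot test an arm that prefers its current partner unless the partner steps aside in the same round. The two must agree on that round, and the adversary must not foresee it. Yet their only channel is the public sequence of matchings. Sharing a secret over a public channel is the problem of key agreement (Diffie & Hellman, 1976). We prove that every sufficiently robust algorithm solves it, however that algorithm is designed.

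Our contributions concern a fixed market, efficient players with no shared secret, and an efficient adversary who sees the past matchings.

- **A lower bound by reduction (Theorem 4.1).** Suppose two arms disagree on the order of two players. An algorithm with uncorrupted regret $R=o(T)$ that keeps sublinear regret under a budget of order $R^2\log\log T$ yields key agreement.
- **Regret is polynomially equivalent to the communication cost of key agreement (Theorem 4.2).** In these markets, regret $f(T)(1+C)$ with $f\le T^{1/3-\Omega(1)}$ yields a protocol with $\tilde O(f^4)$ bits. A protocol with $\kappa$ bits yields regret $\tilde O(\kappa)+O(C)$.
- **Both boundaries are sharp (Theorem 3.1).** The exponent $1/3$ is attainable without cryptography. So is polylogarithmic regret when all arms share one ranking.

Appendix A discusses related work and the origin of our tools.

## 2 Preliminaries

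**Matching markets.** Fix $2\le N\le K$ and the arms' strict rankings $\pi$ of the players. We call $\pi$ a *serial dictatorship* if all these rankings coincide. An *instance* gives each pair $(p_i,a_j)$ a reward distribution on $[0,1]$ with mean $\mu_{ij}>0$. Each player's means are distinct. The player-optimal stable matching is $m^*$. The gap $\Delta$ is the least difference between two of the $\min\{N+1,K\}$ largest means of any player. Logarithms are in base 2.

**Learning under corruption.** Round $t$ has three steps.

1. Stochastic rewards $r^S_{ij}(t)$ are drawn independently.
2. The adversary sees them, together with all earlier rewards and matchings. It chooses rewards $r_{ij}(t)\in[0,1]$.
3. Each player proposes to one arm or abstains, and each arm accepts its favorite proposer. The matching $\bar A(t)$ becomes public. Player $p_i$ privately receives $X_i(t)=r_{i,\bar A_i(t)}(t)$, or $0$ if unmatched.

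The adversary has *budget* $C=C(T)$ if $\sum_t\max_j|r_{ij}(t)-r^S_{ij}(t)|\le C$ for each $i$, on every history. The regret is
$$Reg_i(T)=T\mu_{i,m_i^*}-\mathbb E\sum_{t\le T}X_i(t).$$

Wu et al. describe the adversary one player at a time. We take one adversary who sees every player's past matches, as Kunisetty & Ghosh (2026) do. Our lower bound needs this reading.

**Computation.** Players know $T$, $N$, $K$ and their own indices, but not $C$ or the instance. Their programs may differ and may depend on $\pi$. They use independent private coins. An algorithm is *efficient* if these programs run in time $\mathrm{poly}(T)$. An adversary is *efficient* if it is a family of randomized circuits of size $\mathrm{poly}(T)$. Rewards are written with $\mathrm{poly}(T)$ bits.

**Definition 2.1.** An algorithm is *$f$-robust* for $\pi$ if $\max_iReg_i(T)=O(f(T)(1+C))$ for every instance and every efficient adversary with budget $C$. The constant may depend on the instance and the adversary.

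Let $(Z,Y)$ be a random pair indexed by $T$, where $Z$ has $\mathrm{poly}(T)$ bits and $Y$ is a bit. Call the pair *$\delta$-hard* if every polynomial-size circuit family $D$ satisfies $|\mathbb E(-1)^{D(Z)+Y}|\le\delta(T)$ for all large $T$.

**Definition 2.2.** In a *key-agreement protocol*, Alice and Bob run in time $\mathrm{poly}(T)$ with independent coins, exchange a transcript $Z$, and output bits $Y_A,Y_B$. We require that $\mathbb P(Y_A\ne Y_B)=T^{-\omega(1)}$ and that $(Z,Y_A)$ is $T^{-a}$-hard for every constant $a$. The *communication* is the maximum length of $Z$. The protocol is *succinct* if its communication is $\log^{O(1)}T$.

This is the standard notion, with security parameter $T$. Running a protocol with a small power of $T$ as its parameter reduces its communication to $T^\varepsilon$, for any fixed $\varepsilon>0$. A subexponentially secure protocol, run with a large power of $\log T$ as its parameter, is succinct.

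## 3 Algorithm

All our upper bounds use one scheme. It discards old samples after each epoch, following Gupta et al. (2019). Let $n$ be the least power of 4 that is at least $\log^2T$. Let $L_0$ be the least power of 4 that is at least $4K^2n$.

**Algorithm 1** (parameters: an integer $s$ and an exploration rule). Initially $p_i$ *holds* the arm $h_i=a_i$. For epochs $e=0,1,\dots$, until the horizon is reached:

1. Follow the exploration rule for $L=L_04^{\lfloor e/s\rfloor}$ rounds.
2. Each player ranks the arms by their average rewards in these $L$ rounds, with unsampled arms last.
3. Run decentralized Gale–Shapley on these rankings for $N^2$ rounds (Appendix B). The result is the new matching $h$.

### 3.1 Algorithms without Cryptography

Under the *private rule with rate $\rho$*, the players act independently in each round. Player $p_i$ picks each of the $K$ arms with probability $\rho$ and abstains with probability $\rho$. With the remaining probability it proposes to $h_i$.

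**Theorem 3.1.** The following hold on every instance, for all large $T$, and against all adversaries, efficient or not.

(a) If $\pi$ is a serial dictatorship, take $s=N$ and $\rho=n/L$. Then $Reg_i(T)=O(NK^2\log^3T+NC/\Delta)$.

(b) For any $\pi$ and any $\Lambda\in[L_0,T]$, take $s=1$ and $\rho=\sqrt{n/L}$. After the last epoch with $L\le\Lambda$, play $h$ in all remaining rounds. If $C\le\Delta\Lambda/32$, then $Reg_i(T)=O(NK\sqrt\Lambda\log T+C/\Delta)$. With $\Lambda=\lfloor T^{2/3}\rfloor$, this algorithm is $(T^{1/3}\log T)$-robust.

### 3.2 Algorithm with Key Agreement

Under the *secret rule*, the players follow a common schedule of independent values $z(t)\in\{0,\dots,K\}$. Each nonzero value has probability $n/L$. If $z(t)=0$, everyone proposes to the arm it holds. Otherwise $p_i$ proposes to arm number $1+((i+z(t))\bmod K)$.

The schedule can be approximated from a short seed. Before the first epoch, the leader $p_1$ draws this seed and sends it to the others under encryption. Appendix B gives the details.

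**Theorem 3.2.** Suppose a key-agreement protocol with communication $\kappa(T)$ exists. Then Algorithm 1 with $s=1$ and the encrypted seed is efficient. For every $\pi$, every instance, every efficient adversary and all large $T$,
$$Reg_i(T)=O\big(K^2\kappa\log^4T+C/\Delta\big).$$

Appendix C proves both theorems.

## 4 Lower Bound

Suppose $\pi$ is not a serial dictatorship. After relabeling, $a_1$ prefers $p_1$ to $p_2$, and $a_2$ prefers $p_2$ to $p_1$. We use two Bernoulli instances.

- In $\mu^0$, set $\mu_{ii}=1/2$ and $\mu_{12}=\mu_{21}=3/8$. Every other entry is $\mu_{ij}=2^{-j-1}$.
- The instance $\mu^1$ is the same, except that $\mu_{12}=\mu_{21}=3/4$.

In both instances $m^*$ gives every player its favorite arm. In $\mu^0$ it matches $p_i$ to $a_i$. In $\mu^1$ it swaps the arms of $p_1$ and $p_2$.

**Theorem 4.1.** There is a universal constant $c_0$ with the following property. Let $R(T)$ and $G(T)$ be positive integers, computable in time $\mathrm{poly}(T)$, with $128NR+6G\le T$ for large $T$. Suppose an efficient algorithm satisfies:

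(i) on $\mu^0$ without corruption, $\max_iReg_i(T)\le R$ for all large $T$;

(ii) on $\mu^1$, against each efficient adversary with budget $c_0N^2R^2\log\log T$, $Reg_1(T)\le G$ for all large $T$.

Then there is a key-agreement protocol with communication $O(R(R+G)\log^6T)$, where the constant depends on $N$ and $K$.

*Proof sketch.* Alice simulates $p_1$ and Bob simulates the other players, on $\mu^0$. They stop after a random one of the $O(R)$ deviations from $m^*$. Each privately computes when its side would next deviate. They compare hashes of these two times and, if the hashes agree, extract a bit.

A good predictor of this bit yields a list of $\tilde O(R)$ rounds that almost always contains the common time, when there is one. The two instances can be told apart only when both sides deviate together. Corrupting the listed rounds after each deviation therefore disguises $\mu^1$ as $\mu^0$ at cost $\tilde O(R^2)$, contrary to (ii). So the bit is slightly hard to predict, and we amplify that hardness. The full proof is in Appendix D. ∎

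**Theorem 4.2.** Fix $2\le N\le K$ and rankings $\pi$ that are not a serial dictatorship.

(a) Let $f\le T^\gamma$ for some $\gamma<1/3$, with $f$ a positive integer computable in time $\mathrm{poly}(T)$. An efficient $f$-robust algorithm yields key agreement with communication $O(f^4\log^{11}T)$. Conversely, key agreement with communication $\kappa$ yields an efficient $(\kappa\log^4T)$-robust algorithm.

(b) An efficient $\mathrm{polylog}(T)$-robust algorithm exists if and only if succinct key agreement exists.

(c) The infimum of the $\gamma\ge0$ for which an efficient $T^\gamma$-robust algorithm exists is $0$ if key agreement exists, and $1/3$ otherwise.

*Proof.* For (a), put $R=f\lceil\log T\rceil$ and $G=R(1+\lceil c_0\rceil N^2R^2\lceil\log\log T\rceil)$. The factor $\lceil\log T\rceil$ absorbs the constant in Definition 2.1, so (i) and (ii) hold. Also $G=O(f^3\log^4T)=o(T)$, so Theorem 4.1 applies. The converse is Theorem 3.2.

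Part (b) follows from (a). For (c), if key agreement exists, apply (a) with $\kappa\le T^\varepsilon$ for arbitrary $\varepsilon>0$. Otherwise (a) excludes every $\gamma<1/3$, and Theorem 3.1(b) attains every $\gamma>1/3$. ∎

**Table 1.** What regret $O(f(T)(1+C))$ requires, for efficient players and adversaries.

| Target $f$ | Serial dictatorship | Every other $\pi$ |
|---|---|---|
| $\mathrm{polylog}(T)$ | no assumption | equivalent to succinct key agreement |
| $T^\gamma$, $0<\gamma<1/3$ | no assumption | equivalent to key agreement |
| $T^{1/3}\log T$ | no assumption | no assumption |

**Remark 4.3 (the budget is tight).** If Theorem 4.1 held with budget $R^{2-\varepsilon}$, we could apply it to Theorem 3.1(b) with $\Lambda=\lfloor\sqrt T\rfloor$. That would prove unconditionally that key agreement exists, and hence that $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

**Remark 4.4 (the bound of Wu et al.).** Their Theorem 3.4 does not limit the adversary's computation. For an adversary who sees the public matchings, it cannot hold as stated; see the end of Appendix D. The proof of their Lemma 3.3 treats the corruption in a sub-phase as independent of the layer drawn for it, although that layer has just been announced. Theorem 4.2(b) gives the exact condition under which a bound of their form can be recovered against efficient adversaries. Their lower bound uses serial dictatorships, the one case in which this obstacle is absent.

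## 5 Conclusion and Limitations

Outside serial dictatorship, and for efficient players and adversaries, polylogarithmic regret under unknown corruption is equivalent to succinct key agreement. The results are asymptotic in $T$ for a fixed market. The lower bound does not cover players with a pre-shared secret, or an adversary who sees only part of the public matching. We leave open the gap between $f$ and $f^4$ in Theorem 4.2(a).

## References

- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
- S. Bubeck, Y. Li, Y. Peres, M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. COLT, 2020.
- S. Cohen, M. Naor. Low communication complexity protocols, collision resistant hash functions and secret key-agreement protocols. CRYPTO, 2022.
- W. Diffie, M. Hellman. New directions in cryptography. IEEE Trans. Inf. Theory, 1976.
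- Y. Dodis, S. Halevi, T. Rabin. A cryptographic solution to a game theoretic problem. CRYPTO, 2000.
- C. Dwork, M. Naor, O. Reingold. Immunizing encryption schemes from decryption errors. EUROCRYPT, 2004.
- O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.
- O. Goldreich, N. Nisan, A. Wigderson. On Yao's XOR-lemma. ECCC TR95-050, 1995.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
- I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC, 2022.
- I. Haitner, K. Nissim, E. Omri, R. Shaltiel, J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. SIAM J. Comput., 2020.
- T. Holenstein. Key agreement from weak bit agreement. STOC, 2005.
- F. Kong, S. Li. Player-optimal stable regret for bandit learning in matching markets. SODA, 2023.
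- A. Kunisetty, A. Ghosh. Matching markets meet cumulative prospect theory: Towards optimal and adversarially robust learning. arXiv:2606.19883, 2026.
- L. Liu, H. Mania, M. Jordan. Competing bandits in matching markets. AISTATS, 2020.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
- X. Wang, J. Zuo, X. Liu, J. Lui, M. Hajiesmaili. Stochastic bandits robust to adversarial attacks. arXiv:2408.08859, 2024.
- Z. Wu, J. Zuo, Z. Xu, F. Kong. Bandit learning in matching markets robust to adversarial corruptions. ICLR, 2026.

## Appendix A: Related Work

The corruption model comes from Lykouris et al. (2018). Wu et al. (2026) brought it to matching markets, and Kunisetty & Ghosh (2026) extended their multi-layer algorithm to prospect-theoretic preferences. Neither paper considers computational limits.

If the adversary sees the current action, a budget of the order of the uncorrupted regret defeats even a single learner (Bogunovic et al., 2021; Wang et al., 2024). We borrow their device of disguising one instance as another, although our adversary must predict the action. Bubeck et al. (2020) show that non-stochastic multi-player bandits without shared randomness incur linear regret against adaptive adversaries. Their adversary has no corruption budget or computational limit.

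Dodis et al. (2000) use cryptography to correlate players' actions. Key agreement is known to be necessary for certain tasks in communication complexity (Cohen & Naor, 2022) and differential privacy (Haitner et al., 2020; 2022). The general dichotomy of Haitner et al. (2020) has constant accuracy and holds for infinitely many security parameters. It therefore misses the rare joint deviations that matter here.

Our extraction step, a hash comparison followed by an inner-product bit, follows Haitner et al. (2022) and Goldreich & Levin (1989). Amplification by parities and majorities is standard (Dwork et al., 2004; Holenstein, 2005). We spell it out in order to control communication. The new part is the reduction from a regret guarantee to such a weak protocol, with a quadratic budget and a short transcript.

## Appendix B: Details of Algorithmic Procedures

**Decentralized Gale–Shapley.** Each player proposes to the first arm on its list that has not yet rejected it in this call. An arm that rejects a player stays occupied by some other player. So each player is rejected at most $N-1$ times. A round without rejections is a fixed point, so $N^2$ rounds suffice. The result is the player-optimal stable matching of the submitted lists, and it depends only on their first $N$ entries.

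**A short seed.** With $s=1$ there are at most $\log T$ epochs. The expected number of nonzero schedule entries is thus at most $m=Kn\lceil\log T\rceil$. By Chernoff's bound it exceeds $2m$ with probability at most $e^{-m/3}$.

Generate the nonzero entries in order, using $2m+1$ draws. Each draw gives the next time and value, or the outcome "no more". Its conditional law has at most $KT+1$ outcomes and is computable in polynomial time. Invert its distribution function at a uniform number with $\lceil5\log T\rceil$ bits. This errs by at most $(KT+1)T^{-5}$ in total variation. Hence, for large $T$, a seed of $\sigma=O(K\log^4T)$ bits gives a schedule within total variation distance $T^{-2}$ of the secret rule.

**Sending the seed.** A player broadcasts one bit by proposing to $a_1$ or $a_2$ while the others abstain. For each other player, the leader runs $\sigma$ independent key agreements with that player, each padded to $\kappa$ bits. It then broadcasts the XOR of the seed with the resulting keys. This takes $(N-1)\sigma(\kappa+1)$ rounds.

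The next fact is used in both remaining appendices.

**Lemma B.1.** Let $(Z,Y)$ be $\delta$-hard and let $u$ be an independent uniform bit. For large $T$, any polynomial-size test distinguishes $(Z,Y)$ from $(Z,u)$ with advantage at most $\delta/2$.

*Proof.* For a $\{0,1\}$-valued test $D$,
$$\mathbb ED(Z,Y)-\mathbb ED(Z,u)=\tfrac12\mathbb E\big[(D(Z,0)-D(Z,1))(-1)^Y\big].$$
The difference $D(Z,0)-D(Z,1)$ is the average of two $\pm1$-valued circuits. ∎

## Appendix C: Proofs of Theorems 3.1 and 3.2

Let $W$ count the rounds with $\bar A(t)\ne m^*$. The proposals in a round are independent of that round's stochastic rewards, so $Reg_i(T)\le\mathbb EW+C$. Call an epoch *long* if $L\ge8C/\Delta$. The epochs up to and including the $s$-th long one contain $O(s(L_0+C/\Delta))$ rounds of Step 1.

**Lemma C.1.** Condition on the start of a long epoch. Suppose that in each round of Step 1, given the past and that round's corrupted rewards, $p_i$ is matched to $a_j$ with the same probability $q\ge n/(2L)$. Then its estimate of $\mu_{ij}$ errs by less than $\Delta/2$, except with probability $T^{-\omega(1)}$.

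*Proof.* Let $I_t$ indicate the match. Put $y_t=r_{ij}(t)-\mu_{ij}$ and $\varepsilon=\Delta/16$. The martingales $\sum(I_t-q)$ and $\sum(I_t-q)y_t$ have increments bounded by 1 and total conditional variance at most $qL$. By Freedman's inequality, each exceeds $\varepsilon qL$ in absolute value with probability at most $2e^{-\varepsilon^2qL/3}$. By Hoeffding's inequality and the budget, $|\sum y_t|\le\varepsilon L+C$ except with probability $2e^{-2\varepsilon^2L}$.

These probabilities are $T^{-\omega(1)}$ because $n\ge\log^2T$. Outside the three bad events,
$$\Big|\sum I_ty_t\Big|\le2\varepsilon qL+qC\le qL\Delta/4,\qquad\sum I_t\ge\tfrac{15}{16}qL .$$
The error is therefore at most $4\Delta/15$. ∎

A union bound lets us assume this accuracy wherever the lemma applies, at a cost of $o(1)$ in $\mathbb EW$. If all estimates in an epoch are accurate, the first $N$ entries of every list are correct, and Step 3 returns $m^*$.

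**Proof of Theorem 3.1.** In both parts $\rho\le1/(2K)$. Suppose $a_j$ is not held by a player whom it prefers to $p_i$. Then $p_i$ obtains it with probability at least $\rho(1-\rho)^{N-1}\ge\rho/2$. Otherwise it suffices that $p_i$ picks $a_j$, its holder abstains, and nobody else picks it. This has probability at least $\rho^2/2$. The expected number of Step 1 rounds in an epoch whose matching differs from $h$ is at most $N(K+1)\rho L$.

(a) Number the players in the arms' common order. Suppose a long epoch starts with $p_1,\dots,p_{i-1}$ holding their arms in $m^*$. Then each $p_k$ with $k\le i$ accurately estimates every arm outside $\{m_1^*,\dots,m_{k-1}^*\}$. Among these arms $m_k^*$ is its best, by a margin of at least $\Delta$.

With a common order, Step 3 lets the players choose in turn. So the epoch ends with $p_1,\dots,p_i$ holding their arms in $m^*$. After $N$ long epochs, $h=m^*$ permanently. There are at most $N\log T$ epochs, which gives
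$$\mathbb EW=O\big(N(L_0+C/\Delta)+N\log T\,(N^2+NKn)\big).$$
This is the stated bound.

(b) Here $\rho^2/2=n/(2L)$, so every long epoch returns $m^*$. The last scheduled epoch has length above $\Lambda/4\ge8C/\Delta$, so it is long. The exploration costs $N(K+1)\sqrt{nL}$ form a geometric series with sum $O(NK\sqrt\Lambda\log T)$. This also dominates $L_0$ and the cost of Step 3, which proves the bound. If $\Lambda=\lfloor T^{2/3}\rfloor$ and $C>\Delta\Lambda/32$, then $Reg_i(T)\le T=O(T^{1/3}C/\Delta)$. ∎

**Proof of Theorem 3.2.** Compare three experiments. The first is the real execution. In the second, all players are given the seed, and independent uniform bits replace the keys in the leader's broadcasts. The third is like the second, but its schedule is drawn exactly from the secret rule.

In the first experiment all players recover the seed, except with probability $T^{-\omega(1)}$. By Lemma B.1 and a hybrid argument, the transcripts with their keys are indistinguishable from the transcripts with uniform bits.

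Given either input, a polynomial-size circuit can draw the seed, form the broadcasts, and simulate the market with the adversary. It can then report whether $\bar A(t)\ne m^*$ at a specified $t$. The table of stochastic rewards is independent of the input, so it can be fixed by averaging. Hence $\mathbb EW$ differs by $o(1)$ between the first two experiments.

In the second experiment the broadcasts are independent of the seed. Passing to the third therefore changes $\mathbb EW$ by at most $T\cdot T^{-2}$. In the third, $z(t)$ is independent of the past and of the corruption in round $t$. Lemma C.1 applies to every pair with $q\ge n/L$, so every long epoch returns $m^*$. Thus
$$\mathbb EW=O\big(N\sigma\kappa+L_0+C/\Delta+(Kn+N^2)\log T\big).\qquad∎$$

## Appendix D: Proof of Theorem 4.1

Let $M$ be the least power of 2 that is at least $64NR$. Put
$$T'=M+6G\le T,\qquad\ell=2\lceil\log^2T\rceil+1 .$$
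Let $B=2^b$ be the least power of 2 that is at least $32M\lceil\log(8\ell)\rceil$. For a suitable universal $c_0$ and large $T$, we have $4BM\le c_0N^2R^2\log\log T$.

### D.1 The uncorrupted run

Run the algorithm, with horizon parameter $T$, on $\mu^0$ without corruption. Call a round *regular* if every $p_i$ is matched to $a_i$. This happens exactly when every $p_i$ proposes to $a_i$. Let $t_1<\dots<t_J$ be the irregular rounds in $[T']$, and put $t_0=0$.

No round gives a player negative expected regret, and an irregular round costs some player at least $1/8$. By (i), $\mathbb EJ\le8NR$, so
$$\mathbb P(J\ge M)\le1/8.\tag{1}$$

For $k\le J+1$, let $H_k=(\bar A(1),\dots,\bar A(t_{k-1}))$. Imagine continuing $H_k$ with regular rounds.

- Let $\alpha_k$ be the first round in $(t_{k-1},T']$ at which $p_1$ would not propose to $a_1$.
- Let $\beta_k$ be the first such round at which some $p_i$, $i\ge2$, would not propose to $a_i$.

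Either value is $T'+1$ if there is no such round. The value $\alpha_k$ is computable from $H_k$ and the coins and reward table of $p_1$. Likewise, $\beta_k$ is computable from $H_k$ and the data of the other players. For $k\le J$ we have $t_k=\min\{\alpha_k,\beta_k\}$.

Because $a_2$ prefers $p_2$, the pair $(p_1,a_2)$ can be matched only if both $p_1$ and $p_2$ deviate. The same holds for $(p_2,a_1)$. Hence
$$(p_1,a_2)\text{ or }(p_2,a_1)\text{ is matched in round }t_k\ \Longrightarrow\ \alpha_k=\beta_k=t_k.\tag{2}$$

### D.2 A weak protocol

Alice draws the coins and the reward table of $p_1$ under $\mu^0$. Bob does so for the other players. All means are dyadic, so this is exact.

They simulate a round as follows. For each arm, they go down its ranking. The party simulating the current player says whether that player proposes to the arm, and they stop at the first yes. These at most $NK$ bits determine the matching. They are also *determined by* the matching, so rejected proposals leak nothing further.

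Encode $1,\dots,T'+1$ as distinct vectors in $\mathbb F_2^w$, where $w=\lceil\log(T+2)\rceil$.

**Protocol 2.**

1. Alice announces a uniform $k\in[M]$.
2. They simulate until $k-1$ irregular rounds have occurred. If this does not happen within $T'$ rounds, both output 0 and stop.
3. Alice computes $\alpha_k$ and Bob computes $\beta_k$.
4. Alice draws a uniform Toeplitz matrix $U\in\mathbb F_2^{b\times w}$ and a uniform $v\in\mathbb F_2^w$. She sends $(U,U\alpha_k,v)$.
5. Bob says whether $U\beta_k=U\alpha_k$. If not, both output 0. If so, they output $Y_A=\langle v,\alpha_k\rangle$ and $Y_B=\langle v,\beta_k\rangle$.

The protocol is efficient and exchanges $O(R+G+\log T)$ bits. When Step 2 succeeds, the transcript of Steps 1–2 is an efficiently computable function of $H_k$. For $x\ne0$ the vector $Ux$ is uniform, so
$$\mathbb P(Y_A\ne Y_B)\le\frac1{2B}.\tag{3}$$

### D.3 From an eavesdropper to a corruption attack

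**Lemma D.1.** Let $Z$ be the transcript of Protocol 2. Suppose a function $D$ satisfies $\mathbb P(D(Z)\ne Y_A)<1/(32M)$. Then some adversary with budget $4BM$ forces $Reg_1(T)>G$ on $\mu^1$. It runs in time $\mathrm{poly}(T)$ given access to $D$.

*Proof.* **Short lists.** Let $H$ be a history of matchings that is empty or ends in an irregular round. Define
$$F_{U,y}(v)=(-1)^{D(H,U,y,v,\mathrm{yes})},\qquad\hat F_{U,y}(\tau)=\mathbb E_v\big[F_{U,y}(v)(-1)^{\langle v,\tau\rangle}\big],$$
where $H$ stands for its transcript. Put
$$\phi(H,\tau)=\mathbb E_U\hat F_{U,U\tau}(\tau),\qquad\mathcal L(H)=\{\tau\in[T']:\phi(H,\tau)\ge1/2\}.$$
By Jensen's inequality and Parseval's identity,
$$\sum_\tau\phi(H,\tau)^2\le\mathbb E_U\sum_{y\in\mathbb F_2^b}\sum_\tau\hat F_{U,y}(\tau)^2=B .$$
Thus $|\mathcal L(H)|\le4B$. There are only $2^{b+2w-1}=\mathrm{poly}(T)$ pairs $(U,v)$, so the list can be computed exactly by enumeration.

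**The lists rarely miss.** In the uncorrupted run, define the events
$$\mathcal M_k=\{k\le J+1,\ \alpha_k=\beta_k\in[T']\setminus\mathcal L(H_k)\},\qquad k\in[M].$$
Suppose Alice announces $k$, and condition on private data for which $\mathcal M_k$ holds. Bob then says yes. Over the choice of $(U,v)$, the predictor errs with probability $(1-\phi(H_k,\alpha_k))/2>1/4$. Therefore
$$\sum_{k\le M}\mathbb P(\mathcal M_k)\le4M\,\mathbb P(D(Z)\ne Y_A)<1/8.\tag{4}$$

**The attack.** In round $t\le T'$, let $H$ be the public history up to its last irregular round, or the empty history if there is none. Suppose $H$ has fewer than $M$ irregular rounds and $t\in\mathcal L(H)$. Then multiply $r^S_{12}(t)$ and $r^S_{21}(t)$ by independent fair bits $\xi_{12}(t)$ and $\xi_{21}(t)$. Change nothing else.

On any history the attack uses at most $M$ lists. Its budget is therefore at most $4BM$.

**Coupling.** Draw the bits $\xi$ for all rounds. Multiplying the two entries by them in *every* round turns a reward table for $\mu^1$ into one for $\mu^0$. Use that table for the uncorrupted run, and give the players the same coins in both runs.

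Let $\mathcal G$ be the event that $J<M$ and no $\mathcal M_k$ occurs. By (1) and (4), $\mathbb P(\mathcal G)\ge3/4$. We claim that on $\mathcal G$ the two runs have the same matchings and observed rewards through round $T'$.

Suppose they agree before round $t$. Then their proposals and matchings in round $t$ agree. The observed rewards can differ only if $(p_1,a_2)$ or $(p_2,a_1)$ is matched. In that case $t=t_k$ for some $k<M$, and (2) gives $\alpha_k=\beta_k=t$. Since $\mathcal M_k$ fails, $t\in\mathcal L(H_k)$. So the adversary has applied the bits $\xi$ in this round, and the rewards agree. This proves the claim.

On $\mathcal G$ the attacked run thus has at least $T'-M=6G$ regular rounds. The attack only lowers rewards, and $a_2$ is the favorite arm of $p_1$ in $\mu^1$. So every round contributes nonnegative expected regret to $p_1$, and a regular round contributes $1/4$. Hence
$$Reg_1(T)\ge\tfrac14\cdot\tfrac34\cdot6G>G.\qquad∎$$

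By (ii) and Lemma D.1, every polynomial-size predictor errs with probability at least $1/(32M)$ for all large $T$. The same holds for its complement. So the pair $(Z,Y_A)$ of Protocol 2 is $(1-1/(16M))$-hard.

### D.4 Amplification

We use the following form of Yao's XOR lemma, in which $Y$ need not be a function of $Z$.

**Lemma D.2** (see Goldreich et al., 1995). Let $(Z,Y)$ be $\delta$-hard with $\delta\le1-1/\mathrm{poly}(T)$, and let $m\le\mathrm{poly}(T)$. For independent copies, the pair $((Z_1,\dots,Z_m),\,Y_1\oplus\dots\oplus Y_m)$ is $(\delta^m+T^{-a})$-hard for every constant $a$.

*Stage 1.* Run Protocol 2 independently $B/2$ times, and let each party XOR its outputs. By (3), they disagree with probability at most $1/4$. By Lemma D.2, the hardness parameter is at most
$$e^{-B/(32M)}+\frac1T\le\frac1{8\ell}+\frac1T\le\frac1{4\ell}.$$

*Stage 2.* Run Stage 1 independently $\ell$ times, with outputs $(Y_A^j,Y_B^j)$. Alice outputs a fresh uniform bit $x$ and sends all the bits $x\oplus Y_A^j$. Bob outputs the majority of the bits $x\oplus Y_A^j\oplus Y_B^j$. By Hoeffding's inequality, they disagree with probability at most $e^{-\ell/8}$.

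Replace the masks $Y_A^j$ by uniform bits, one at a time. By Lemma B.1, each replacement changes a predictor's success probability by at most $1/(8\ell)$. After all $\ell$ replacements, that probability is exactly $1/2$. The original success probability thus lies within $1/8$ of $1/2$, so this stage is $1/4$-hard.

*Stage 3.* Run Stage 2 independently $\ell$ times and XOR the outputs. The disagreement probability is at most $\ell e^{-\ell/8}=T^{-\omega(1)}$. By Lemma D.2, the result is $(4^{-\ell}+T^{-a})$-hard for every $a$.

This is a key-agreement protocol. It runs Protocol 2 a total of $B\ell^2/2=O(R\log^4T\log\log T)$ times and sends $\ell^2$ further bits. Its communication is therefore $O(R(R+G)\log^6T)$, which proves Theorem 4.1. ∎

**Unbounded adversaries (for Remark 4.4).** Given the transcript of a two-party protocol, the parties' private data are independent. In Protocol 2, an unbounded predictor can therefore guess $Y_A$ at least as well as Bob does. By (3), its error is at most $1/(2B)<1/(32M)$, so Lemma D.1 supplies an attack. With $R$ and $G$ as in the proof of Theorem 4.2, this rules out regret $O(T^\gamma(1+C))$ with $\gamma<1/3$ against unbounded adversaries, whenever $\pi$ is not a serial dictatorship.
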